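\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}

\title{Passing the Balance Table:\\ Uniform Randomization and the $\sqrt n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redrawing a treatment allocation until each of $p$ covariates passes a $t$-test takes a number of draws that is exponential in $p$. We show that the same design can be sampled in polynomial time when $p\le c\sqrt n/\ln^2 n$, where $n$ is the number of units. The result holds for two equal groups and for every bounded, well-conditioned set of covariates. The exponent is sharp: for every $\varepsilon>0$, sampling is NP-hard with $n^{1/2+\varepsilon}$ such covariates. The same threshold governs the normal approximation. Below it, the exponentially small probability of passing is approximated with vanishing relative error, which yields the limit law of the treatment effect estimator. Above it, the approximation can fail.
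\end{abstract}

\section{Introduction}

Reports of randomized experiments usually include a balance table, with one $t$-test per baseline covariate. A significant difference in this table harms the chances of publication (Snyder and Zhuo, 2024), and some researchers redraw the allocation until every test is passed (Bruhn and McKenzie, 2009). The resulting design is uniform on the allocations that pass, so it has the largest entropy among designs that pass with certainty. Its drawback is its cost. With 200 uncorrelated covariates tested at the 15\% level, the normal approximation predicts about $10^{14}$ draws.

Davezies, Hollard and Vergara Merino (2024) propose instead the cube method of Deville and Till\'e (2004). They show that it passes the tests in large samples with $o(\sqrt n)$ bounded covariates. The cube method is not designed to be uniform. Yet their randomization test calls for uniform draws from a set of allocations defined by one bound per covariate, and they observe that redrawing cannot reach such a level of balance. This paper asks when these uniform draws can be made.

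The answer is a threshold at $\sqrt n$ covariates. Moving one unit changes each $t$-statistic by about $1/\sqrt n$. In a typical table that passes, the statistic closest to the critical value lies at a distance of about $1/p$ from it. When $p\ll\sqrt n$, individual units are too small to feel the boundary. We exploit this with a method that first draws the table from a truncated normal law, then blurs each entry in proportion to its distance from the critical value, and finally steers the allocation toward the blurred table. When $p\gg\sqrt n$, a few units can encode a hard combinatorial problem.

These results bear on three literatures. The first concerns the computation of rerandomization (Morgan and Rubin, 2012). For the Mahalanobis criterion, Zhu and Liu (2023) give a fast search that need not be uniform. Lu, Zhang and Zhu (2026) restore uniformity in the limit of a long Markov chain, without bounding its length. For a fixed number of knapsack constraints, polynomial-time samplers are due to Dyer (2003) and Morris and Sinclair (2004). Quadratic penalties lead to Ising models, studied by Mikulincer and Sohn (2025) and Guo, Spielman and Zhang (2026), but a penalty does not impose a separate hard limit on each covariate. For general balance tables, we know of no polynomial guarantee beyond the range $p=O(\ln n)$ of plain redrawing.

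The second concerns normal approximation. Zhao and Ding (2024) derive the limit law of the estimator under $t$-test rerandomization for fixed $p$. Wang and Li (2022) let $p$ grow under the Mahalanobis criterion, using Berry--Esseen bounds. Such bounds are additive, including the nearly optimal ones for rectangles of Chernozhukov, Chetverikov and Koike (2023). They say nothing about an event of probability $e^{-cp}$ once $p\gg\ln n$. Relative approximations are available for certain integer systems of equations (Barvinok and Hartigan, 2010; Kuperberg, Lovett and Peled, 2017). Ours needs no arithmetic structure and no model for the covariates.

The third concerns the symmetric binary perceptron (Aubin, Perkins and Zdeborov\'a, 2019), which is a balance table with independent Gaussian covariates. El Alaoui and Gamarnik (2024) rule out stable samplers when $p$ is proportional to $n$. Vafa and Vaikuntanathan (2025) prove, under lattice assumptions, that finding a solution is hard for very small critical values. We show that, in the worst case, sampling is hard just above $\sqrt n$ covariates, at conventional critical values, and on instances where a solution is trivial to find.

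Section 2 sets up the problem and Section 3 describes the method. Section 4 states the results, and Section 5 discusses them. Appendix A proves the propositions from the lemmas of Appendix B.

\section{Setup}

\subsection{Covariates and Assignment Designs}

The covariates $x_1,\dots,x_n\in\R^p$ are fixed. We write $z_i=1$ if unit $i$ is treated and $z_i=-1$ otherwise. Under a \emph{coin toss}, $z$ is uniform on $\{-1,1\}^n$. Under \emph{complete randomization}, denoted $\Pr_{\rm CR}$, $n$ is even and $z$ is uniform subject to $\sum_iz_i=0$. Probabilities refer to a coin toss unless stated otherwise. Let
\[
W=\sum_{i=1}^nz_ix_i,\qquad \Sigma=\sum_{i=1}^nx_ix_i',\qquad G\sim\mathcal N(0,\Sigma),
\]
and let $\gamma$ be the law of $G$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n$ exceeds an absolute constant.

\begin{hyp}\label{h1}
$x_i\in[-1,1]^p$ for all $i$, and $\Sigma\succeq\sigma^2I$ for some $\sigma>0$.
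\end{hyp}

\subsection{Balancing Constraints}

An allocation \emph{passes} if $W$ belongs to the box $K=\prod_{j}[-L_j,L_j]$. We write $K_d$ for the box with half-widths $L_j+d$, where $d$ may be negative. With $\bar L=\max_jL_j$, define
\[
\rho=\sum_{j=1}^p\frac1{L_j}+\frac{p\bar L}{\sigma^2},\qquad \delta=\rho\ln^2n,\qquad \cE=\max(\delta^{2/3},\delta^2).
\]
Assumption \ref{h1} gives $p\le n$, $\sigma^2\le n$ and $\rho\ge2p/\sigma\ge2/\sqrt n$.

\begin{hyp}\label{h2}
$1000(1+\delta)\ln^2n\le L_j\le n$ for all $j$.
\end{hyp}
Because $1/\rho\le L_j\le\rho\sigma^2$, Assumption \ref{h2} is automatic when $\delta\le1/2000$.

A balance table is such a box. With equal groups and centered covariates, the two-sample $t$-statistic of covariate $j$ satisfies
\[
|t_j|\le\kappa\iff|W_j|\le\kappa\sqrt{n\Sigma_{jj}/(n-2+\kappa^2)} .
\]
Call the covariates \emph{$(B,\lambda)$-regular} if their standardized values are at most $B$ in absolute value and their correlation matrix has eigenvalues at least $\lambda$. After dividing the standardized values by $B$, Assumption \ref{h1} holds with $\sigma^2=\lambda n/B^2$. For $\kappa\le\sqrt n$,
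\begin{equation}\label{eq:delta}
\delta\asymp B\Big(\frac1\kappa+\frac\kappa\lambda\Big)\frac{p\ln^2n}{\sqrt n}.
\end{equation}

\section{The Method}

Set
\[
\Lambda=10\sqrt{\ln n},\qquad s_0=(\ln n)^{3/2}\max(\delta^{-1/3},\delta),\qquad s_a=2^as_0,\qquad \bar N_a=A(\rho\Lambda s_a+\ln n),
\]
where the absolute constant $A$ is chosen in Lemma \ref{lem:blur}. Let $a^*$ be the first $a\ge1$ with $\Lambda s_a\ge\bar L$. Assumption \ref{h2} and $L_j\ge1/\rho$ give
\begin{equation}\label{eq:par}
\Lambda s_0\le\tfrac1{10}\min_jL_j,\qquad \rho\Lambda s_0=10\,\cE,\qquad \Lambda s_{a^*}\le2\bar L,\qquad a^*\le C\ln n .
\end{equation}

\paragraph{Blurring phase.} The input is a vector $Y\in\R^p$ and a box $K'$ with half-widths $L_j'$. Put $y_{j0}=Y_j$, and obtain $y_{ja}$ from $y_{j,a-1}$ by adding an independent $\mathcal N(0,s_a^2-s_{a-1}^2)$ variable. These values are read from the coarsest level to the finest. At first, all coordinates are active. For $a=a^*,\dots,1$:
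\begin{enumerate}
\item Read $y_{ja}$ for each active $j$. If one of them has $|y_{ja}|>L_j'+\Lambda s_a$, the phase fails.
\item Retire each active $j$ with $|y_{ja}|<L_j'-2\Lambda s_a$.
\item If more than $\bar N_a$ coordinates remain active, the phase stops and succeeds. We call this an \emph{overflow}.
\end{enumerate}
If level $0$ is reached, the phase succeeds when $|y_{j0}|\le L_j'$ for every active $j$, and fails otherwise. On success it returns a \emph{target} $b=(y,\tau)$. Here $y_j$ is the last value read for coordinate $j$, and $\tau_j=s_a$ if it was read at level $a$. To the target we attach the function
\[
f_b(w)=\exp\Big(-\sum_j\frac{(y_j-w_j)^2}{2\tau_j^2}\Big).
\]

\paragraph{Steering phase.} Let $H=\operatorname{diag}(\tau_j^{-2})$, $M_i=(H^{-1}+\sum_{k>i}x_kx_k')^{-1}$ and $S_i=\sum_{k\le i}z_kx_k$. For $i=1,\dots,n$, compute
\[
\ell_i=x_i'M_ix_i,\qquad m_i=x_i'M_i(y-S_{i-1}),
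\]
and draw $z_i=\pm1$ with probability $e^{\pm m_i}/(2\cosh m_i)$. Record the weight
\[
R=\prod_{i=1}^nR_i,\qquad R_i=\cosh(m_i)\sqrt{1+\ell_i}\,\exp\Big(-\frac{\ell_i}2-\frac{m_i^2}{2(1+\ell_i)}\Big).
\]

\paragraph{One round.} Take $K'=K_{\Lambda s_0}$ and draw $Y$ from $\mathcal N(0,\Sigma+s_0^2I)$ conditioned on $K'$. Run the blurring phase and, if it succeeds, the steering phase. If $W\in K$, return $z$ with probability $R/2$. Rounds are repeated until an allocation is returned.

\medskip
The blurring phase writes the indicator of the box, approximately, as a mixture of the functions $f_b$, each of which is sharp in only a few coordinates. Against such a function, replacing normal variables by signs can raise the expectation only slightly, wherever the function is centered. This is why exponentially rare events can be handled.

Several ingredients are classical. Observation with decreasing noise is the device behind stochastic localization (Eldan, 2013). Scaling by the distance to each face recalls the Dikin walk (Kannan and Narayanan, 2012). The steering phase is Lindeberg's replacement argument run as an importance sampler, and resembles the biased coin of Atkinson (1982). The determinant identity in Lemma \ref{lem:steer} is familiar from Lai and Wei (1982).

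\section{Statistical and Computational Properties}

\subsection{Probability of Passing}

\begin{prop}[Relative Normal Approximation]\label{p1}
Under Assumptions \ref{h1} and \ref{h2},
\[
\Big|\ln\frac{\Pr(W\in K)}{\gamma(K)}\Big|\le C\max(\delta^{2/3},\delta^2).
\]
\end{prop}

The bound does not deteriorate when $\gamma(K)$ is small. For regular covariates and a fixed critical value, the ratio tends to one when $p=o(\sqrt n/\ln^2n)$. Between that range and $p$ of order $n/\ln^4n$, its logarithm is $O(p^2\ln^4n/n)$.

\subsection{Cost of a Uniform Draw}

We count operations on real numbers. A normal law conditioned on a box is log-concave. It can therefore be sampled to total variation error $n^{-40}$ in time polynomial in $n$ (Lov\'asz and Vempala, 2006), and we use such a routine to draw $Y$.

\begin{prop}[Uniform Sampling]\label{p2}
There is an absolute constant $c_0>0$ such that the following holds under Assumption \ref{h1} when $\delta\le c_0$. Each round uses one truncated normal draw and $O(np^2)$ further operations, and returns an allocation with probability at least $1/4$. The allocation returned always passes. Its law is within $n^{-30}$, in total variation, of the uniform law on $\{z:W\in K\}$.
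\end{prop}

Both propositions extend to groups of fixed size.

\begin{prop}[Complete Randomization]\label{p3}
There is an absolute constant $c_1>0$ such that the following holds. Suppose that Assumption \ref{h1} holds, $n$ is even, $\sum_ix_i=0$ and $\delta\le c_1$. Then
\[
\Big|\ln\frac{\Pr_{\rm CR}(W\in K)}{\gamma(K)}\Big|\le C\delta^{1/3},
\]
and the law $\Pr_{\rm CR}(\,\cdot\mid W\in K)$ can be sampled to total variation error $n^{-20}$ in expected polynomial time.
\end{prop}

By \eqref{eq:delta}, for fixed $B$, $\lambda$ and $\kappa$, the design that redraws until all $|t_j|\le\kappa$ can thus be sampled in polynomial time whenever $p\le c(B,\lambda,\kappa)\sqrt n/\ln^2n$. The next result shows that no method improves the exponent $1/2$.

\begin{prop}[Hardness above the Threshold]\label{p4}
Fix $\kappa>0$ and $\varepsilon>0$. Consider balance tables with $p\le n^{1/2+\varepsilon}$ covariates that are $(2,1/2)$-regular, and with a common critical value in $[\kappa/2,2\kappa]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples $\Pr_{\rm CR}(\,\cdot\mid W\in K)$ to total variation error $1/2$ for all such tables.
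\end{prop}

The proof also gives regular covariates with $p\le n^{1/2+\varepsilon}$ for which the logarithm in Proposition \ref{p1} is unbounded. The exponent $1/2$ is therefore sharp for the normal approximation as well, with no complexity assumption.

\subsection{Inference}

Independent runs of the sampler supply both the actual allocation and the reference draws for a randomization test of a sharp null hypothesis. These draws are exchangeable, so the test is valid in finite samples.

For the average effect, let $Y_i(1),Y_i(0)$ be fixed potential outcomes. Let $\theta_0$ be the sample average treatment effect and $\widehat\theta$ the difference in means. Put $v_i=Y_i(1)+Y_i(0)$ and $s_v^2=n^{-1}\sum_i(v_i-\bar v)^2$.

\begin{prop}[Limit Law of the Estimator]\label{p5}
Fix $B,\lambda,\kappa$. Suppose that the $p+1$ variables $(v_i,x_i)$ are $(B,\lambda)$-regular and that $p\ln^2n/\sqrt n\to0$. Let $(T_0,\dots,T_p)$ be centered normal, with covariance equal to their correlation matrix. Then, for every $u>0$,
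\[
\Pr_{\rm CR}\Big(\sqrt n\,|\widehat\theta-\theta_0|\le us_v\ \Big|\ \max_j|t_j|\le\kappa\Big)-\Pr\Big(|T_0|\le u\ \Big|\ \max_{j\ge1}|T_j|\le\kappa\Big)\longrightarrow0 .
\]
\end{prop}

Both laws are symmetric, so intervals around zero determine them. The truncated normal description known for fixed $p$ thus remains correct up to nearly $\sqrt n$ covariates, with no model for the outcomes.

\section{Discussion}

\subsection{On the balance achieved by the cube method}

Proposition 1 of Davezies, Hollard and Vergara Merino (2024) guarantees $|W_j|=O(p)$ for bounded covariates. Take a common half-width $L$ and $\sigma^2\asymp n$. Then $\delta\asymp(p/L+pL/n)\ln^2n$, so Propositions \ref{p2} and \ref{p3} allow $L$ of order $p\ln^2n$ as long as $p$ is at most a small multiple of $\sqrt n/\ln^2n$. The guarantee of the cube method is therefore compatible with uniformity, at the price of a factor $\ln^2n$. In particular, the uniform draws required by their randomization test can be produced at that level of balance.

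\subsection{Future research and limitations}

We treat only assignment probabilities equal to one half. With other probabilities, third moments enter and the upper bound of Lemma \ref{lem:steer} no longer holds in the same form. We also require a lower bound on the eigenvalues of the correlation matrix, although \eqref{eq:delta} lets it tend to zero. The threshold is located only up to a factor $n^{o(1)}$. Proposition \ref{p4} is a worst-case statement and leaves open the case of randomly drawn covariates. Finally, our constants are far too conservative for usual sample sizes, and we have not studied the method by simulation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6.

Atkinson, A.~C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. \emph{Biometrika} 69.

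Aubin, B., W. Perkins and L. Zdeborov\'a (2019). Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52.

Barvinok, A. and J.~A. Hartigan (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.} 45.

Bruhn, M. and D. McKenzie (2009). In pursuit of balance. \emph{AEJ: Applied Economics} 1.

Chernozhukov, V., D. Chetverikov and Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33.

Davezies, L., G. Hollard and P. Vergara Merino (2024). Revisiting randomization with the cube method. arXiv:2407.13613.

Deville, J.-C. and Y. Till\'e (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91.

Dyer, M. (2003). Approximate counting by dynamic programming. \emph{STOC}.

El Alaoui, A. and D. Gamarnik (2024). Hardness of sampling solutions from the symmetric binary perceptron. Preprint.

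Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

Guo, H., D.~A. Spielman and X. Zhang (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Kannan, R. and H. Narayanan (2012). Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.} 37.

Kuperberg, G., S. Lovett and R. Peled (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27.

Lai, T.~L. and C.~Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10.

Lov\'asz, L. and S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.

Lu, J., T. Zhang and K. Zhu (2026). Fast rerandomization for balancing covariates in randomized experiments: a Metropolis--Hastings framework. arXiv:2602.07613.

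Mikulincer, D. and Y. Sohn (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

Morgan, K.~L. and D.~B. Rubin (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40.

Morris, B. and A. Sinclair (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. \emph{SIAM J. Comput.} 34.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math.} 34.

Schaefer, T.~J. (1978). The complexity of satisfiability problems. \emph{STOC}.

\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.

Snyder, C. and R. Zhuo (2024). Examining selection pressures in the publication process through the lens of sniff tests. \emph{Rev. Econ. Stat.}

Vafa, N. and V. Vaikuntanathan (2025). Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

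Wang, Y. and X. Li (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.} 50.

Zhao, A. and P. Ding (2024). No star is good news: a unified look at rerandomization based on $p$-values from covariate balance tests. \emph{J. Econometrics} 241.

Zhu, K. and H. Liu (2023). Pair-switching rerandomization. \emph{Biometrics} 79.
\par}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Propositions}

We use three facts about a centered normal vector $Z$.
\begin{itemize}
\item[(F1)] $\Pr(|Z_j|\le L_j,\ j\ge0)\ge\Pr(|Z_0|\le L_0)\,\Pr(|Z_j|\le L_j,\ j\ge1)$ (\v{S}id\'ak, 1967).
\item[(F2)] Adding an independent vector to $Z$ cannot increase the probability of a centered box (Anderson, 1955).
\item[(F3)] Increasing each half-width $L_j$ by $d\ge0$ multiplies the probability of the box by at most $\prod_j(1+d/L_j)\le\exp(d\sum_j1/L_j)$.
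\end{itemize}
For (F3), the density of $Z_j$, given that the other coordinates lie in centered intervals, is even and log-concave (Pr\'ekopa, 1973), hence nonincreasing on $[0,\infty)$. One then enlarges the intervals one at a time.

Let $\xi\sim\mathcal N(0,I_p)$ be independent of everything else, and put $P_*=\Pr(G+s_0\xi\in K')$. Let $F(w)$ be the probability that the blurring phase succeeds on the input $w+s_0\xi$. By Lemma \ref{lem:blur}(i), $F(w)=\int f_b(w)\,\nu(db)$. Since $\cE\ge n^{-1/3}$, factors $1+O(n^{-30})$ are absorbed into $e^{\pm C\cE}$.

\subsection{Proof of the Relative Normal Approximation (Proposition \ref{p1})}

\underline{Upper bound.} Take $K'=K_{\Lambda s_0}$. Lemma \ref{lem:steer} gives $\E f_b(W)\le e^{C\cE}\E f_b(G)$ for every target. Integrating with respect to $\nu$ and using parts (iii) and (ii) of Lemma \ref{lem:blur},
\[
(1-n^{-40})\Pr(W\in K)\le\E F(W)\le e^{C\cE}\E F(G)\le e^{C\cE}(1+n^{-40})P_* .
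\]
By (F2), (F3) and \eqref{eq:par},
\begin{equation}\label{eq:Pstar}
P_*\le\gamma(K')\le e^{10\cE}\gamma(K).
\end{equation}

\underline{Lower bound.} Take $K'=K_{-2\Lambda s_0}$ and run the blurring phase on $Y=G+s_0\xi$. By (F3),
\[
P_*\ge(1-n^{-40})\gamma(K_{-3\Lambda s_0})\ge e^{-C\cE}\gamma(K).
\]
Put $\lambda_i=x_i'\Sigma^{-1}x_i$. Call a target \emph{good} if, with $r_0=M_0y$, for all $i$ and $j$,
\begin{equation}\label{eq:good}
|y_j|\le L_j-2\Lambda\tau_j,\qquad |r_{0j}|\le\Lambda/\tau_j,\qquad |x_i'r_0|\le\Lambda\sqrt{\lambda_i}.
\end{equation}
The first condition holds whenever the phase succeeds without overflow.

For the other two, let $\mathcal D$ be the event that $|y_{ja}-G_j|>\Lambda s_a$ for some $j,a$, or that $|x_i'\Sigma^{-1}G|>\Lambda\sqrt{\lambda_i}$ for some $i$. Each inequality says that a normal variable exceeds $\Lambda$ standard deviations, which has probability at most $2n^{-50}$. By (F1), conditioning on $Y\in K'$ does not increase this probability. A union bound and Lemma \ref{lem:blur}(ii) give $\Pr(\text{success},\mathcal D)\le2n^{-40}P_*$.

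By Lemma \ref{lem:blur}(i), the law of $G$ given the target is proportional to $f_b\,d\gamma$. It is therefore normal with mean $\Sigma r_0$, and
\[
\E(y_j-G_j\mid b)=\tau_j^2r_{0j},\qquad \E(x_i'\Sigma^{-1}G\mid b)=x_i'r_0 .
\]
If the second or third condition in \eqref{eq:good} fails, then $\Pr(\mathcal D\mid b)\ge1/2$, by the symmetry of a normal law about its mean. It follows that
\[
\int_{\rm good}\E f_b(G)\,\nu(db)=\Pr(\text{success with a good target})\ge(1-Cn^{-40})P_* .
\]
Finally, $F\le1$ and Lemma \ref{lem:low} give
\[
\Pr(W\in K)\ge\int_{\rm good}\E\big[f_b(W)\one\{W\in K\}\big]\nu(db)\ge e^{-C\cE}\int_{\rm good}\E f_b(G)\,\nu(db)\ge e^{-C\cE}\gamma(K).
\]
\hfill$\square$

\subsection{Proof of Uniform Sampling (Proposition \ref{p2})}

For $c_0$ small, Lemma \ref{lem:steer} gives $R\le2$, so $R/2$ is a probability. Consider the measure $Q(db)=\E f_b(G)\,\nu(db)/P_*$. By Lemma \ref{lem:blur}(ii), the sub-probability law of the target in one round differs from $Q$ by a total mass $O(n^{-40})$. This includes the error in the draw of $Y$.

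If the target were distributed according to $Q$, then by \eqref{eq:weight} the round would return a given $z$ with probability
\[
\one\{W\in K\}\int\frac{2^{-n}f_b(W)}{2\,\E f_b(G)}\,Q(db)=\frac{2^{-n}F(W)\,\one\{W\in K\}}{2P_*}.
\]
On $K$ we have $1-n^{-40}\le F\le1$, by Lemma \ref{lem:blur}(iii). By Proposition \ref{p1} and \eqref{eq:Pstar}, these probabilities sum to at least $e^{-C\cE}/2\ge1/3$. After normalization, the law of the output is within $O(n^{-40})$ of the uniform law. The matrices $M_n=H,M_{n-1},\dots,M_0$ are obtained by rank-one updates, each costing $O(p^2)$ operations. \hfill$\square$

\subsection{Proof for Complete Randomization (Proposition \ref{p3})}

Add a covariate equal to one, with imbalance $W_0=\sum_iz_i$ and half-width $L_0=\ln^2n/\sqrt\delta$. Then $L_0\le\sqrt\delta\min_jL_j$ and $\rho L_0=\sqrt\delta$. The new Gram matrix is block diagonal with blocks $n$ and $\Sigma$. For $|d|\le L_0$, the box $[-L_0,L_0]\times K_d$ has a value of $\delta$ at most $5\sqrt\delta$, and so does the interval $[-L_0,L_0]$ for the new covariate alone. Applying Proposition \ref{p1} to both, and then (F3),
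\begin{equation}\label{eq:cr}
\Pr\big(W\in K_d\ \big|\ |W_0|\le L_0\big)=\gamma(K)\,e^{O(\delta^{1/3})}.
\end{equation}
Let $z$ be uniform given $W_0=2k$. Switching $|k|$ units chosen uniformly in the larger group gives a completely randomized allocation, and changes each $W_j$ by at most $2|k|$. Hence $\Pr_{\rm CR}(W\in K)$ lies between the values of \eqref{eq:cr} at $d=-L_0$ and $d=L_0$. This proves the first claim.

To sample, apply Proposition \ref{p2} to $[-L_0,L_0]\times K$ and repeat until $W_0=0$. Zero is the most likely value of $W_0$ under a coin toss. By \eqref{eq:cr} and the first claim, a uniform allocation passing this enlarged table therefore has $W_0=0$ with probability at least $c/L_0\ge c/n$. The expected number of repetitions is $O(n)$, and the total variation error is $O(n^{-29})$. \hfill$\square$

\subsection{Proof of Hardness (Proposition \ref{p4})}

Here constants may depend on $\kappa$ and $\varepsilon$. Given triples of Boolean variables, it is NP-complete to decide whether exactly one variable can be made true in each triple (Schaefer, 1978). With one extra sign $z_0$, this asks whether the equations $z_0+z_u+z_v+z_w=0$, one per triple, have a solution in signs.

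Let $g$ be a large even integer exceeding the numbers of signs and of equations. Let $N$ be a power of two with $g^\alpha\le N<2g^\alpha$, where $\alpha=30+4/\varepsilon$. Let $L$ be an even integer nearest to $\kappa\sqrt N$, and put $r=g^5$. Each equation receives $g^2L$ covariates, so $p\le g^3L$. There are four kinds of units:
\begin{enumerate}
\item[(a)] $N$ units. Their covariates are the rows of a matrix formed by $p$ columns of a Sylvester--Hadamard matrix of order $N/2$, together with the negatives of these rows.
\item[(b)] For each $j$, $r^2$ units. Half have covariate vector $e_j$ and half have $-e_j$.
\item[(c)] One unit per sign. It has the value $1/4$ on the covariates of the equations containing that sign, and $0$ on the others.
\item[(d)] $N$ or $N+1$ units with zero covariates, so that $n$ is even.
\end{enumerate}
Then $2N\le n\le3N$ and $p\le n^{1/2+\varepsilon}$. Centering does not change $W$ when the groups are equal. The centered Gram matrix dominates $(N+r^2)I$, and its diagonal entries are all equal to the same value $N+r^2+O(1)$. So the covariates are $(2,1/2)$-regular, and $K=[-L,L]^p$ is a balance table with critical value $\kappa+o(1)$.

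Write $W_j=V_j+\zeta_j+\eta_j$ for the contributions of (a), (b) and (c). The numbers $V_j$ and $\zeta_j$ are even. Also $|\eta_j|\le1$, and $\eta_j=0$ exactly when the corresponding equation holds. Test $j$ is therefore passed when $V_j+\zeta_j$ belongs to $[-L,L]$ if the equation holds, and to this interval with one endpoint removed if it fails.

\medskip
\textbf{First step: a violated equation is costly.} Let $J$ be a set of $g^2L$ covariates. We show that, under a coin toss,
\begin{equation}\label{eq:gap}
\beta:=\Pr\big(V_j+\zeta_j\ne L\text{ for all }j\in J\ \big|\ V+\zeta\in K\big)\le e^{-cg^2}.
\end{equation}
By symmetry, the same bound holds for the endpoint $-L$.

The $\zeta_j$ are independent of each other and of $V$, and each is a sum of $r^2$ signs. Since $r^2<L$,
\[
f(v):=\Pr(|v+\zeta_1|\le L)=\Pr(|v|\le L-\zeta_1).
\]
Where $f(v)>0$, let $h(v)=\Pr(v+\zeta_1=L)/f(v)$. For even $v>L-r$, log-concavity of the binomial law gives $h(v)\ge\Pr(\zeta_1=r)/\Pr(\zeta_1\le r)\ge c/r$. Thus $(1-h(v))^r\le1-c_2\one\{v>L-r\}$ for a constant $c_2\in(0,1)$. Conditioning on $V$ and using Jensen's inequality,
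\begin{equation}\label{eq:jensen}
\beta^r\le\frac{\E\big[\prod_jf(V_j)\prod_{j\in J}(1-c_2\one\{V_j>L-r\})\big]}{\E\prod_jf(V_j)} .
\end{equation}
The denominator is an average of probabilities that $V$ lies in a centered box, with independent half-widths distributed as $L-\zeta_1$. The numerator is the same average, except that for each $j\in J$, independently with probability $c_2$, the interval is cut above at $L-r$. All half-lengths $l_j$ lie in $[L/2,2L]$, and the center $o$ of the box satisfies $\|o\|_\infty\le r^2$.

Let $\psi(l)=\Pr(|\mathcal N(0,N)|\le l)$. The Gram matrix of the units (a) is $NI$. For the centered boxes above, $\delta\le Cg^3\ln^2N$ and Assumption \ref{h2} holds. By Proposition \ref{p1}, the probability of such a box is $\prod_j\psi(l_j)$, up to a factor $\exp(\pm Cg^6\ln^4N)$.

The upper bound extends to a box with center $o$. Indeed, append $r^4$ auxiliary units with covariates $-o/r^2$. With probability at least $c/r^2$ their signs sum to $r^2$, which translates $V$ by $-o$. Apply Proposition \ref{p1} to the enlarged system and the centered box, and remove the added covariance by (F2). The extra factor $Cr^2$ is absorbed in the error term.

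On $[L/2,2L]$ we have $\psi'\ge c/L$. Moreover $\E(r-\zeta_1)_+\ge r$. For $j\in J$, the cut therefore multiplies $\E\psi(l_j)$ by at most $1-cr/L$. So \eqref{eq:jensen} gives
\[
\beta^r\le\exp\big(Cg^6\ln^4N-cr|J|/L\big)=\exp\big(Cg^6\ln^4N-cg^7\big).
\]
As $\ln N=O(\ln g)$ and $r=g^5$, this proves \eqref{eq:gap}.

\medskip
\textbf{Second step: equal group sizes.} Pair each unit of kind (a) or (b) with a unit of the same kind whose covariates are opposite. Condition on the signs of kind (c) and on the difference of signs within each pair. This determines $W$. The sum of the signs over all pairs is then a sum of at most $n/2$ independent symmetric variables equal to $\pm2$. With probability at least $1/2$, it is at most $2\sqrt n$ in absolute value. The signs of kind (d) then bring the total to zero with probability at least $c/\sqrt N$, and they never do so with probability above $C/\sqrt N$. Hence conditioning on $\sum_iz_i=0$ changes the joint law of $W$ and the signs of kind (c) by at most a constant factor.

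\medskip
\textbf{Conclusion.} Suppose that the equations have a solution. There are at most $2^g$ sign vectors of kind (c). By \eqref{eq:gap}, each one that is not a solution passes with at most $e^{-cg^2}$ times the probability of a solution. Under $\Pr_{\rm CR}(\,\cdot\mid W\in K)$, the signs of kind (c) thus solve the equations with probability at least $1-C2^ge^{-cg^2}$. A sampler with error $1/2$ would find a solution with probability at least $1/3$. Solutions can be checked and $n$ is polynomial in $g$, so $\mathrm{NP}=\mathrm{RP}$. \hfill$\square$

\medskip
In these instances a passing allocation is easy to find: give the same sign to the two units of each pair. To see the failure of the normal approximation, keep only the units (a) and (b). By (F3), the boxes with half-widths $L$ and $L-1/p$ have asymptotically equal normal probabilities. By \eqref{eq:gap}, their true probabilities differ by a factor of at least $e^{cg^2}$.

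\subsection{Proof of the Limit Law (Proposition \ref{p5})}

With equal groups, $\widehat\theta-\theta_0=n^{-1}\sum_iz_i(v_i-\bar v)$. The event $\sqrt n|\widehat\theta-\theta_0|\le us_v$ is thus one more balancing constraint. With or without it, $\delta\to0$. Apply Proposition \ref{p3} to both boxes and take the ratio. The half-widths of the table equal $\kappa\sqrt{\Sigma_{jj}}\,(1+O(1/n))$. By (F3), dropping the factor $1+O(1/n)$ changes the normal probabilities by a factor $e^{O(p/n)}$. \hfill$\square$

\section{Lemmas for the Method}

\begin{lem}[Coordinates near the Boundary]\label{lem:wall}
Let $Z$ be centered normal with covariance $\Gamma\succeq\sigma^2I$. Let $K$ be any centered box, with $\rho$ defined as in Section 2, and let $N_d=\#\{j:|Z_j|\ge L_j-d\}$. For all $d>0$ and real $k$,
\[
\Pr(N_d\ge k\mid Z\in K)\le2\exp(C\rho d-k).
\]
\end{lem}
\underline{Proof:} Write $Z=U+\sigma\xi$, where $U\sim\mathcal N(0,\Gamma-\sigma^2I)$ is independent of $\xi\sim\mathcal N(0,I)$. Given $Z=w$, the vector $\sigma\xi$ has mean $\sigma^2\Gamma^{-1}w$ and covariance at most $\sigma^2I$. For $w\in K$, its expected squared norm is therefore at most $p(\bar L^2+\sigma^2)$. Also $(|U_j|-L_j)_+\le\sigma|\xi_j|$. By the Markov and Cauchy--Schwarz inequalities, the event
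\[
\mathcal U=\Big\{\sum_j(|U_j|-L_j)_+\le2p(\bar L+\sigma)\Big\}
\]
has probability at least $1/2$ given $Z=w$, for every $w\in K$. It suffices to bound $\Pr(N_d\ge k\mid U,Z\in K)$ on $\mathcal U$.

Given $U$ and $Z\in K$, the $Z_j$ are independent, with laws $\mathcal N(U_j,\sigma^2)$ truncated to $[-L_j,L_j]$. Let $\epsilon_j=\min\{L_j,\ \sigma,\ \sigma^2/(|U_j|-L_j)_+\}$. The density of $Z_j$ stays within a factor $e^{3/2}$ of its maximum on an interval of length $\epsilon_j$ next to its mode. So it is bounded by $e^{3/2}/\epsilon_j$. On $\mathcal U$, using $p/\sigma\le\rho$,
\[
\E(N_d\mid U,Z\in K)\le Cd\Big(\sum_j\frac1{L_j}+\frac p\sigma+\frac{p(\bar L+\sigma)}{\sigma^2}\Big)\le C\rho d .
\]
By independence, $\E(e^{N_d}\mid U,Z\in K)\le e^{C\rho d}$. Markov's inequality ends the proof. \hfill$\square$

\medskip
Assumptions \ref{h1} and \ref{h2} are in force in the remaining lemmas.

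\begin{lem}[Blurring Phase]\label{lem:blur}
Suppose that $L_j/2\le L_j'\le2L_j$ for all $j$, and that $A$ is a large enough absolute constant.
\begin{enumerate}
\item[(i)] There is a measure $\nu$, not depending on $w$, such that on the input $w+s_0\xi$ the phase succeeds with a target in $db$ with probability $f_b(w)\,\nu(db)$. Every target satisfies $\#\{j:\tau_j\le s_a\}\le2\bar N_a$ for $0\le a\le a^*$.
\item[(ii)] Take the input $Y=G+s_0\xi$. Outside an event of probability at most $n^{-40}P_*$, there is no overflow, and the phase succeeds if and only if $Y\in K'$.
\item[(iii)] If $K'=K_{\Lambda s_0}$, then $F(w)\ge1-n^{-40}$ for all $w\in K$.
\end{enumerate}
\end{lem}
\underline{Proof:} (i) Fix $\tau$. Whether the phase succeeds with this $\tau$ depends only on the values $y_{ja}$ with $s_a\ge\tau_j$. For coordinate $j$, the finest of these is $\mathcal N(w_j,\tau_j^2)$. The coarser ones are obtained from it by adding independent noise whose law does not involve $w$. Their joint density is thus $f_b(w)$ times a factor free of $w$. Integrating out the coarser values defines $\nu$.

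Level $a<a^*$ is reached with at most $\bar N_{a+1}\le2\bar N_a$ active coordinates. At the top level, $p\le\rho\bar L\le\rho\Lambda s_{a^*}\le\bar N_{a^*}$.

(ii) Let $\mathcal I$ be the set of $j$ such that $|y_{ja}-Y_j|>\Lambda s_a$ for some $a$. It is independent of $Y$, and $\Pr(\mathcal I=S)\le n^{-49|S|}$ for each set $S$. If $\mathcal I=\emptyset$, then $Y\in K'$ implies success, and success without overflow implies $Y\in K'$.

On $\{\mathcal I=S\}$, both $Y\in K'$ and success without overflow imply that $|Y_j|\le L_j'$ for all $j\notin S$. Each $\Pr(|Y_j|\le L_j')$ is at least $1/n$, since $Y_j$ has variance at most $n+s_0^2$. By (F1),
\begin{equation}\label{eq:drop}
\Pr(|Y_j|\le L_j'\text{ for all }j\notin S)\le n^{|S|}P_* .
\end{equation}
The nonempty sets $S$ contribute in total at most $((1+n^{-48})^p-1)P_*\le n^{-46}P_*$.

It remains to bound the probability of an overflow at level $a$. On $\{\mathcal I=S\}$, an overflow implies that $|Y_j|\le L_j'+2\Lambda s_a$ for all $j\notin S$. It also implies that at least $\bar N_a-|S|$ of these coordinates satisfy $|Y_j|\ge L_j'-3\Lambda s_a$. By \eqref{eq:par}, the box with half-widths $L_j'+2\Lambda s_a$, $j\notin S$, has a value of $\rho$ at most $6\rho$. By (F3) and \eqref{eq:drop}, its probability is at most $e^{C\rho\Lambda s_a}n^{|S|}P_*$. Lemma \ref{lem:wall}, with $d=5\Lambda s_a$, bounds the probability of the overflow by
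\[
\sum_Sn^{-49|S|}\,n^{|S|}P_*\cdot2\exp\big(C\rho\Lambda s_a-\bar N_a+|S|\big).
\]
For $A\ge\max(C,50)$ this is at most $4n^{-50}P_*$. Summing over $a$ proves (ii).

(iii) For $w\in K$, the phase succeeds if $\|\xi\|_\infty\le\Lambda$ and $\mathcal I=\emptyset$. \hfill$\square$

\begin{lem}[Steering Phase]\label{lem:steer}
For every target, $\max_i\ell_i\le C/\ln^2n$ and $\sum_i\ell_i^2\le C\cE$. If $q_b(z)$ is the probability that the steering phase produces $z$, then for every $z$,
\begin{equation}\label{eq:weight}
q_b(z)\,R=\frac{2^{-n}f_b(W)}{\E f_b(G)}\qquad\text{and}\qquad R\le e^{C\cE}.
\end{equation}
In particular, $\E f_b(W)\le e^{C\cE}\E f_b(G)$.
\end{lem}
\underline{Proof:}

\textbf{First step: bounds on the $\ell_i$.} Order the coordinates so that $h_j=\tau_j^{-2}$ is nonincreasing in $j$. By Lemma \ref{lem:blur}(i) and the definition of $s_0$,
\begin{align*}
\sum_jh_j&\le\sum_{a=0}^{a^*}\frac{2\bar N_a}{s_a^2}\le C\Big(\frac{\rho\Lambda}{s_0}+\frac{\ln n}{s_0^2}\Big)\le\frac C{\ln^2n},\\
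\sum_jjh_j&\le\sum_{a=0}^{a^*}\frac{4\bar N_a^2}{s_a^2}\le C\Big(\rho^2\Lambda^2\ln n+\frac{\ln^2n}{s_0^2}\Big)\le\frac{C\cE}{\ln n}.
\end{align*}
Since $M_i\preceq H$, the first line bounds every $\ell_i$.

Let $H^{(k)}$ be $H$ with $h_1,\dots,h_{k-1}$ replaced by zero, so that $H^{(1)}=H$ and $H^{(p+1)}=0$. Define $\ell_i^{(k)}$ from $H^{(k)}$ as $\ell_i$ is defined from $H$, by continuity, and put $\omega_i^{(k)}=\ln(1+\ell_i^{(k)})$. The matrix $M_i$ is increasing in $H$, so
\[
0\le\omega_i^{(k+1)}\le\omega_i^{(k)}\le\sum_{j\ge k}h_j .
\]
The matrix determinant lemma gives
\[
1+\ell_i^{(k)}=\frac{\det(I+H^{(k)}\sum_{i'\ge i}x_{i'}x_{i'}')}{\det(I+H^{(k)}\sum_{i'>i}x_{i'}x_{i'}')},
\]
so that $\sum_i\omega_i^{(k)}=\ln\det(I+H^{(k)}\Sigma)$. By the same lemma,
\[
\sum_i\big(\omega_i^{(k)}-\omega_i^{(k+1)}\big)\le\ln(1+h_k\Sigma_{kk})\le\ln(1+n).
\]
Telescoping in $k$,
\[
\sum_i\big(\omega_i^{(1)}\big)^2\le\sum_k\sum_i2\omega_i^{(k)}\big(\omega_i^{(k)}-\omega_i^{(k+1)}\big)\le2\ln(1+n)\sum_jjh_j\le C\cE .
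\]
As $\ell_i\le2\omega_i^{(1)}$, we obtain $\sum_i\ell_i^2\le C\cE$.

\textbf{Second step: the identity.} With independent standard normal variables $g_k$, let
\[
\varphi_i(v)=\E f_b\Big(v+\sum_{k>i}g_kx_k\Big).
\]
Then $\varphi_0(0)=\E f_b(G)$ and $\varphi_n=f_b$, and $\varphi_i(v)$ is proportional to $\exp(-(y-v)'M_i(y-v)/2)$. Hence $\varphi_i(S_{i-1}+ux_i)=\varphi_i(S_{i-1})\,e^{m_iu-\ell_iu^2/2}$. Taking first $u=z_i$, and then the expectation over $u=g_i$, gives
\begin{equation}\label{eq:step}
\frac{\varphi_i(S_i)}{\varphi_{i-1}(S_{i-1})}=\sqrt{1+\ell_i}\,\exp\Big(m_iz_i-\frac{\ell_i}2-\frac{m_i^2}{2(1+\ell_i)}\Big).
\end{equation}
The right-hand side is $2R_i$ times the conditional probability of $z_i$. Multiplying over $i$ proves the identity in \eqref{eq:weight}.

\textbf{Third step: the bound on $R$.} We have $\ell_i\le1/10$ and $\sqrt{1+\ell_i}\,e^{-\ell_i/2}\le1$. If $|m_i|\le1$, then $\ln\cosh m_i\le m_i^2/2-m_i^4/20$, so
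\[
\ln R_i\le\frac{\ell_im_i^2}2-\frac{m_i^4}{20}\le\frac54\ell_i^2 .
\]
If $|m_i|>1$, then $\ln\cosh m_i\le0.44\,m_i^2$, so $\ln R_i\le0$. In all cases $\ln R\le\frac54\sum_i\ell_i^2\le C\cE$. The last claim follows by summing \eqref{eq:weight} over $z$. \hfill$\square$

\begin{lem}[Good Targets]\label{lem:low}
If the target satisfies \eqref{eq:good}, then
\[
\E\big[f_b(W)\one\{W\in K\}\big]\ge e^{-C\cE}\,\E f_b(G).
\]
\end{lem}
\underline{Proof:} Put $\mu_i=x_i'r_0$. We have $\sum_i\lambda_i=p$ and $\lambda_i\le p/\sigma^2\le\rho/\bar L\le\ln^{-4}n$. So \eqref{eq:good} gives
\begin{equation}\label{eq:mu}
\max_i|\mu_i|\le\tfrac14,\qquad \sum_i\mu_i^4\le\Lambda^4p^2/\sigma^2\le\Lambda^4\rho^2\le C\cE .
\end{equation}
Let $r_i=M_i(y-S_i)$ and $u_i=x_i'r_{i-1}$. The Sherman--Morrison formula gives
\[
M_i-M_{i-1}=\frac{M_ix_ix_i'M_i}{1+\ell_i},\qquad m_i=(1+\ell_i)u_i,\qquad r_i-r_{i-1}=-(z_i-u_i)M_ix_i .
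\]
Define a law $\widetilde\Pr$ by drawing each $z_i$ with conditional mean $u_i$, until the first index $T$ with $|u_T|>1/2$. From then on, use fair signs. Put $T=n+1$ if there is no such index.

Under $\widetilde\Pr$, the process $\tilde r_i=r_{\min(i,T-1)}$ is a martingale. For any vector $v$,
\[
\sum_{k\le i}(v'M_kx_k)^2=\sum_{k\le i}(1+\ell_k)\,v'(M_k-M_{k-1})v\le1.1\,v'M_iv .
\]
By the Azuma--Hoeffding inequality, $v'(\tilde r_i-r_0)$ is sub-Gaussian with variance proxy $1.1\,v'M_iv$. We use this for $v=x_i$ at time $i-1$, where the proxy is at most $1.1\,\ell_i$, and for $v=e_j$ at time $n$, where it is $1.1/\tau_j^2$. The event
\[
\mathcal A=\big\{|x_i'(\tilde r_{i-1}-r_0)|\le\Lambda\sqrt{\ell_i}\text{ for all }i,\quad |\tilde r_{nj}-r_{0j}|\le\Lambda/\tau_j\text{ for all }j\big\}
\]
therefore has probability at least $1-n^{-40}$. Moreover,
\begin{equation}\label{eq:u4}
\widetilde\E\big[u_i^4\one\{i<T\}\big]\le C(\mu_i^4+\ell_i^2).
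\end{equation}
Lemma \ref{lem:steer} gives $\Lambda\sqrt{\ell_i}\le1/4$. With \eqref{eq:mu}, this shows that $T=n+1$ on $\mathcal A$. On that event, $|y_j-W_j|=\tau_j^2|r_{nj}|\le2\Lambda\tau_j$, so $W\in K$ by \eqref{eq:good}.

For $i<T$, let $X_i$ be the logarithm of \eqref{eq:step} minus $\ln(1+u_iz_i)$, and put $X=\sum_{i<T}X_i$. A change of measure and Jensen's inequality give
\[
\frac{\E[f_b(W)\one\{W\in K\}]}{\E f_b(G)}\ge\widetilde\E\big[e^X\one_{\mathcal A}\big]\ge\widetilde\Pr(\mathcal A)\exp\big(\widetilde\E[X\mid\mathcal A]\big).
\]
For $|u_i|\le1/2$, the conditional mean of $\ln(1+u_iz_i)$ is at most $u_i^2/2+u_i^4$. The event $\{i<T\}$ is determined by $z_1,\dots,z_{i-1}$, and on it
\[
\widetilde\E[X_i\mid z_1,\dots,z_{i-1}]\ge\frac{(1+\ell_i)u_i^2}2-\frac{\ell_i-\ln(1+\ell_i)}2-\frac{u_i^2}2-u_i^4\ge-\frac{\ell_i^2}4-u_i^4 .
\]
By \eqref{eq:mu}, \eqref{eq:u4} and Lemma \ref{lem:steer}, $\widetilde\E X\ge-C\cE$. Finally $|X|\le Cn$, so conditioning on $\mathcal A$ changes this mean by $O(n^{-39})$. \hfill$\square$

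\end{document}
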